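\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Minimax rates for replicated point processes with arbitrarily many nonnegative independent components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ independent replications of a Cox process whose intensity is a combination of densities with independent nonnegative scores. The number of components may be infinite, the score distributions are unknown, and neither linear independence nor separation is assumed. We estimate the measure that gives each component a weight equal to a conditional variance of its score. The loss is a bounded Wasserstein distance based on finitely many linear functionals of the components. Assuming only a bound on the expected number of points, the minimax rate is exactly $(\log n)^{-1/2}$. If the total intensity is bounded the rate is exactly $\log\log n/\log n$, and the components with weight above a fixed level can be located at a polynomial rate. We also obtain the exact rate for locating a fixed number of components with weights bounded away from zero.
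\end{abstract}

\section{Introduction}

Many point patterns are observed repeatedly: the spikes of a neuron over many trials, or the crimes in a city over many days. Such data are commonly modeled as Cox processes (M\o ller and Waagepetersen, 2004, ch.~5), in which each replication has its own unobserved intensity function. Wu et al.~(2013) describe the variation of these functions by principal components. Gervini (2015) proposed writing them as combinations of a few densities with independent nonnegative scores. Each term is then an intensity in its own right and can be read as a separate source of events. He proved consistency and asymptotic normality for a known number of spline components with parametric scores, and he interpreted four components of street theft in Chicago in terms of the neighborhoods they cover.

Such an interpretation presumes that the components belong to the process and are not produced by the fitted model. In practice Gamma scores are assumed for convenience, the number of components is chosen from the data, and there may be any number of minor sources. So we would like to know how much of the decomposition can be recovered from independence and nonnegativity alone.

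The available theory does not settle this. With Gamma scores the model is a continuous version of Gamma--Poisson factorization (Canny, 2004), a close relative of latent Dirichlet allocation. The moment methods of Anandkumar et al.~(2012) and Podosinnikova et al.~(2015) need linearly independent components. Do et al.~(2025) and Nguyen and Ho (2026) remove that condition, but they keep the Dirichlet distribution and a bounded number of components. For directly observed vectors, finitely many non-Gaussian components are identifiable without linear independence (Kagan et al., 1973, ch.~10; Eriksson and Koivunen, 2004; Wang and Seigal, 2024), and Goyal et al.~(2014) give finite-sample guarantees under conditions on the cumulants and the mixing matrix. For infinitely many sources there are qualitative results under conditions on the mixing coefficients (Gutch and Theis, 2012; Ibragimov, 2013). We know of no rate of convergence that holds uniformly over the number of components and the distributions of the scores.

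In this paper we find the exact minimax rate for that problem. The object estimated is the set of components together with their weights, and the components are compared through finitely many linear functionals, which determine them in a spline model. Under a bound on the expected number of points, the rate in bounded Wasserstein distance is $(\log n)^{-1/2}$. The lower bound already holds for four known, linearly dependent components, so allowing infinitely many unknown ones does not change the rate. If the total intensity is bounded the rate is $\log\log n/\log n$, the same as for the mixing distribution of a single Poisson count with bounded mean parameter (Miao et al., 2024). The shapes of the major components are easier to estimate than their weights: we obtain polynomial rates when the total intensity is bounded, and also when there is a fixed number of components, none of them negligible.

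The upper bounds for the weighted components come from a stability inequality whose constants do not depend on the number of components. It has the same form as Sapogov's bound for Cram\'{e}r's theorem (see Linnik and Ostrovskii, 1977), although the problem is different. We describe the model and the estimator in Section \ref{sec:Model}, state the results in Section \ref{sec:Asymptotics}, and apply them to two families of components in Section \ref{sec:Application}. Proofs are in the Supplementary Material that follows the references.

\section{Independent-component model with unrestricted scores\label{sec:Model}}

Let $B\subset\mathbb{R}^{d}$ be a bounded region and $\mathcal{B}$ a convex family of probability densities on $B$, possibly all of them. Given $\Lambda$, let $X$ be a Poisson process on $B$ with intensity
\begin{equation}
\Lambda(t)=\mu(t)+\sum_{k=1}^{p}U_{k}\phi_{k}(t),\qquad p\leq\infty. \label{eq:model}
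\end{equation}
Here $\mu\geq0$ is a nonrandom integrable background, $\phi_{k}\in\mathcal{B}$, and the scores $U_{k}\geq0$ are independent. The total intensity $S=\int_{B}\Lambda$ is finite with probability one. We observe independent copies $X_{1},\ldots,X_{n}$ of $X$. For a given $M>0$, let $\mathcal{M}$ be the class of all models (\ref{eq:model}) with $E(S)\leq M$, and $\mathcal{M}_{b}$ the subclass with $S\leq M$ almost surely.

The size of a component cannot be measured by $E(U_{k})$, since constants can be traded between the scores and the background. The variance may be infinite. We use instead
\[
w_{k}=\operatorname{Var}(U_{k}\mid X=\emptyset)=(\log L_{k})^{\prime\prime}(1),\qquad L_{k}(z)=E(e^{-zU_{k}}).
\]
This weight is finite, is unchanged by shifts, and is positive unless $U_{k}$ is constant. For Gamma scores with shapes $\alpha_{k}$ and common scale $\beta$ we have $w_{k}=\alpha_{k}\beta^{2}/(1+\beta)^{2}$, which is proportional to the expected number of points from component $k$. We call
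\[
\Pi=\sum_{k}w_{k}\delta_{\phi_{k}}
\]
the \emph{spectrum} of the model. It does not depend on the order of the terms, or on whether terms with the same density are merged. In $\mathcal{M}$ we have $L_{k}(1)\geq e^{-M}$, so $w_{k}\leq e^{M}E(U_{k})$ and $\Pi$ has mass at most $Me^{M}$.

To compare components we fix measurable functions $h_{1},\ldots,h_{q}:B\rightarrow[0,1]$, such as scaled basis functions or indicators of districts. Put $\theta(\phi)=\int_{B}\mathbf{h}\phi\in[0,1]^{q}$ and $\theta_{k}=\theta(\phi_{k})$. We assume that $\theta$ is not constant on $\mathcal{B}$. Marking a second model with asterisks, we define
\[
W(\Pi,\Pi^{\ast})=\sup_{g}\Big|\sum_{k}w_{k}g(\theta_{k})-\sum_{l}w_{l}^{\ast}g(\theta_{l}^{\ast})\Big|,
\]
where $g$ ranges over the $1$-Lipschitz functions from $[0,1]^{q}$ to $[-1,1]$. This is the bounded version of the Wasserstein distance, which allows unequal total masses.

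Estimation is based on the generating function
\begin{equation}
G(z,\tau)=E\prod_{t\in X}\{-z-\tau^{T}\mathbf{h}(t)\}=E\exp\Big\{-\int_{B}(1+z+\tau^{T}\mathbf{h})\Lambda\Big\}, \label{eq:G}
\end{equation}
where $z\in\mathbb{C}$ and $\tau\in\mathbb{C}^{q}$. Let $G_{n}$ be the average of the products in (\ref{eq:G}) over the $n$ replications. Let $\Vert\cdot\Vert_{\mathcal{D}}$ be the supremum norm on the polydisc $\mathcal{D}=\{|z|\leq1/4,\ \max_{i}|\tau_{i}|\leq1/(4q)\}$. The \emph{minimum distance estimator} over a class of models is a member whose generating function $\hat{G}$ minimizes $\Vert\hat{G}-G_{n}\Vert_{\mathcal{D}}$ to within $n^{-1/2}$. We take the first such member of a countable dense subset, so that it is measurable. For $\mathcal{M}$ and $\mathcal{M}_{b}$ this subset can be taken to consist of finite expansions, and neither the number of components nor a score family has to be specified.

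On $2\mathcal{D}$ the products in (\ref{eq:G}) have modulus at most one, so $E|G_{n}-G|\leq n^{-1/2}$ at each point. Cauchy's integral formula then gives $E\Vert G_{n}-G\Vert_{\mathcal{D}}\leq2^{q+1}n^{-1/2}$. Hence, whenever the class contains the true model,
\begin{equation}
E\Vert\hat{G}-G\Vert_{\mathcal{D}}\leq(2^{q+2}+1)n^{-1/2}. \label{eq:fit}
\end{equation}

\section{Asymptotics\label{sec:Asymptotics}}

By (\ref{eq:fit}) the generating function is easy to estimate. The difficulty is to pass from it to the components. The classical argument for identifiability eliminates the components one at a time by differencing, so it gives no bound that is uniform in $p$. Our main result is such a bound.

\begin{theorem}
\label{thm:stab}There is a constant $C$, depending only on $M$ and $q$, with the following property. If two models in $\mathcal{M}$ satisfy $\Vert G-G^{\ast}\Vert_{\mathcal{D}}\leq\varepsilon$ with $0<\varepsilon\leq e^{-3}$, then
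\[
W(\Pi,\Pi^{\ast})\leq\frac{C}{\sqrt{\log(1/\varepsilon)}}.
\]
If both models are in $\mathcal{M}_{b}$, then $W(\Pi,\Pi^{\ast})\leq C\log\log(1/\varepsilon)/\log(1/\varepsilon)$.
\end{theorem}

The proof treats all components at once. For a polynomial $g$ of degree $j$, the function $G$ determines $\sum_{k}g(\theta_{k})\log L_{k}$ up to a polynomial of degree less than $j$. Nonnegativity is what controls that polynomial: it bounds a weighted integral of each $\log|L_{k}|$, over any large circle tangent to the line $\re z=1$, in terms of $E(U_{k})$. These bounds can be added over $k$. The error is the reciprocal of the radius of the largest circle to which the information in $G$ can be continued.

A first consequence is identifiability, for which not even a first moment is needed.

\begin{theorem}
\label{thm:ident}Suppose that two expansions (\ref{eq:model}), each with distinct densities and nonconstant scores, give the same distribution of $X$. Then $p=p^{\ast}$ and, after reordering, $\phi_{k}=\phi_{k}^{\ast}$ and $U_{k}$ has the distribution of $U_{k}^{\ast}$ plus a constant, for every $k$.
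\end{theorem}

The next theorem shows that the rates given by Theorem \ref{thm:stab} cannot be improved by any estimator. We write $a_{n}\asymp b_{n}$ when the ratio stays between positive constants for all large $n$.

\begin{theorem}
\label{thm:minimax}For fixed $M$, $\mathcal{B}$ and $\mathbf{h}$,
\[
\inf_{\hat{\Pi}}\sup_{\mathcal{M}}E\,W(\hat{\Pi},\Pi)\asymp\frac{1}{\sqrt{\log n}},\qquad
\inf_{\hat{\Pi}}\sup_{\mathcal{M}_{b}}E\,W(\hat{\Pi},\Pi)\asymp\frac{\log\log n}{\log n}.
\]
Each rate is attained by the minimum distance estimator over the corresponding class. The lower bounds hold already for four known densities on a line segment in $\mathcal{B}$ and, in the first case, for scores with exponential tails.
\end{theorem}

The lower bounds concern the weights, and leave open how well the shape of a major component can be estimated. When the total intensity is bounded, this can be done at a polynomial rate even if infinitely many other components accumulate at it. Below, an empty minimum is $\sqrt{q}$ and an empty maximum is zero.

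\begin{theorem}
\label{thm:bounded}For every $v>0$ there are positive constants $v^{\prime}$, $\kappa$ and $C$, depending only on $v$, $M$ and $q$, such that the minimum distance estimator over $\mathcal{M}_{b}$ satisfies
\[
\sup_{\mathcal{M}_{b}}E\Big(\max_{k:\,w_{k}\geq v}\ \min_{l:\,\hat{w}_{l}\geq v^{\prime}}|\hat{\theta}_{l}-\theta_{k}|\Big)\leq Cn^{-\kappa}.
\]
The same bound holds with the true and fitted components interchanged.
\end{theorem}

Thus a list of at most $Me^{M}/v^{\prime}$ fitted components covers all true components of weight at least $v$, and every fitted component of weight at least $v$ is close to a true one. The proof follows the complex zeros of the $L_{k}$s, an idea familiar from blind deconvolution (Lane and Bates, 1987). We do not determine the best exponent $\kappa$.

For a fixed number of components the exponent can be found exactly, and boundedness is not needed. Let $\mathcal{M}(p,v,\Delta)$ consist of the models in $\mathcal{M}$ with $p$ components, all $w_{k}\geq v$, and $|\theta_{k}-\theta_{l}|\geq\Delta$ for $k\neq l$. Let $d_{H}$ be the Hausdorff distance between the true and estimated sets of $\theta_{k}$s.

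\begin{theorem}
\label{thm:finite}Fix $p<\infty$ and $v>0$. For every $\Delta\geq0$ the minimum distance estimator over $\mathcal{M}(p,v,0)$ satisfies
\[
\sup_{\mathcal{M}(p,v,\Delta)}E(d_{H})\leq C\min\{n^{-1/(4p-2)},\ \Delta^{-(2p-2)}n^{-1/2}\},
\]
where $C$ depends only on $p$, $v$, $M$ and $q$. If $v\leq M/(16p)$, this is the minimax rate, uniformly over sufficiently small $\Delta$. The lower bound holds even if the scores are known to be Gamma with scale one.
\end{theorem}

These exponents are familiar from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), and Nguyen and Ho (2026) obtain separation-dependent rates of this type under a Dirichlet distribution. We borrow polynomial test functions and moment matching from that literature, as well as the Gaussian quadrature used for the second lower bound of Theorem \ref{thm:minimax}. What Theorem \ref{thm:finite} adds is that leaving the score distributions unspecified does not slow the estimation of the shapes, and that no condition on higher moments or cumulants is required.

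\section{Application: spline and unrestricted components\label{sec:Application}}

In Gervini (2015) the components are $\phi_{k}=\sum_{i=1}^{q}c_{ki}\beta_{i}$, with bounded, nonnegative and linearly independent basis functions. Take $h_{i}=\beta_{i}/\sup\beta_{i}$. The Gram matrix of the basis is invertible, so $|\theta(\phi)-\theta(\phi^{\ast})|$ is equivalent to $\int_{B}|\phi-\phi^{\ast}|$ on $\mathcal{B}$. All the rates above then hold for the densities themselves in $L^{1}$ distance. In particular, a fixed number of distinct spline components can be estimated at rate $n^{-1/2}$ whether the scores are Gamma, lognormal, or any other nonconstant nonnegative variables with $E(S)\leq M$. The corresponding statement for the weights is false by Theorem \ref{thm:minimax}, if uniformity over the score distributions is required and the components may be linearly dependent.

The basis can also be dispensed with. Let $\mathcal{B}$ contain all densities, let $q=1$, and let $h$ range over the set $\mathcal{H}$ of $1$-Lipschitz functions from $B$ to $[0,1]$. Write $W_{h}$ and $G_{h}$ to show the dependence on $h$. Then $\sup_{h}W_{h}$ is a metric on spectra, because a single $h\in\mathcal{H}$ separates any countable set of densities (see the proof of Theorem \ref{thm:ident}).

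On $\mathcal{D}$ the factors in (\ref{eq:G}) have modulus at most $1/2$. Changing each of $m$ factors by at most $\delta$ therefore changes their product by at most $m2^{1-m}\delta\leq\delta$. Since $\mathcal{H}\times\mathcal{D}$ has a $\delta$-net of size $\exp(C\delta^{-d})$, Hoeffding's inequality gives
\[
E\sup_{h}\Vert G_{n,h}-G_{h}\Vert_{\mathcal{D}}\leq C\inf_{0<\delta<1}\{\delta+(n\delta^{d})^{-1/2}\}\leq Cn^{-1/(d+2)}.
\]
The constant in Theorem \ref{thm:stab} does not depend on $h$. So the estimator that minimizes $\sup_{h}\Vert\hat{G}_{h}-G_{n,h}\Vert_{\mathcal{D}}$ attains the rates of Theorem \ref{thm:minimax} in the metric $\sup_{h}W_{h}$, with no smoothness assumption on the components. The lower bounds carry over by fixing one nonconstant $h$.

These results describe what is statistically possible. The constants grow quickly with $M$, and we have not studied the computation of the estimators.

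\section*{References}

\begin{description}
\item Anandkumar, A., Foster, D.P., Hsu, D., Kakade, S.M., and Liu, Y.-K. (2012). A spectral algorithm for latent Dirichlet allocation. \emph{Advances in Neural Information Processing Systems} \textbf{25}.

\item Canny, J. (2004). GaP: a factor model for discrete data. \emph{Proceedings of SIGIR 2004}, 122--129.

\item DeVore, R.A., and Lorentz, G.G. (1993). \emph{Constructive Approximation.} Springer, Berlin.

\item Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

\item Eriksson, J., and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Processing Letters} \textbf{11} 601--604.

\item Garnett, J.B. (2007). \emph{Bounded Analytic Functions.} Springer, New York.

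\item Gervini, D. (2015). Independent component models for replicated point processes. arXiv:1506.00137.

\item Goyal, N., Vempala, S., and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. \emph{Proceedings of STOC 2014}, 584--593.

\item Gutch, H.W., and Theis, F.J. (2012). To infinity and beyond: on ICA over Hilbert spaces. In \emph{Latent Variable Analysis and Signal Separation.} Springer, Berlin.

\item Heinrich, P., and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{The Annals of Statistics} \textbf{46} 2844--2870.

\item Ibragimov, I.A. (2013). On the Skitovich--Darmois--Ramachandran theorem. \emph{Theory of Probability and its Applications} \textbf{57} 368--374.

\item Kagan, A.M., Linnik, Yu.V., and Rao, C.R. (1973). \emph{Characterization Problems in Mathematical Statistics.} Wiley, New York.

\item Lane, R.G., and Bates, R.H.T. (1987). Automatic multidimensional deconvolution. \emph{Journal of the Optical Society of America A} \textbf{4} 180--188.

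\item Linnik, Yu.V., and Ostrovskii, I.V. (1977). \emph{Decomposition of Random Variables and Vectors.} American Mathematical Society, Providence.

\item Miao, Z., Kong, W., Vinayak, R.K., Sun, W., and Han, F. (2024). Fisher--Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. \emph{Journal of the American Statistical Association} \textbf{119} 394--406.

\item M\o ller, J., and Waagepetersen, R.P. (2004). \emph{Statistical Inference and Simulation for Spatial Point Processes.} Chapman and Hall/CRC, Boca Raton.

\item Nguyen, V., and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

\item Podosinnikova, A., Bach, F., and Lacoste-Julien, S. (2015). Rethinking LDA: moment matching for discrete ICA. \emph{Advances in Neural Information Processing Systems} \textbf{28}.

\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials, Fourth Edition.} American Mathematical Society, Providence.

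\item Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation.} Springer, New York.

\item Wang, K., and Seigal, A. (2024). Identifiability of overcomplete independent component analysis. arXiv:2401.14709.

\item Wu, S., M\"{u}ller, H.-G., and Zhang, Z. (2013). Functional data analysis for point processes with rare events. \emph{Statistica Sinica} \textbf{23} 1--23.

\item Wu, Y., and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{The Annals of Statistics} \textbf{48} 1981--2007.
\end{description}

\appendix

\section{Supplementary Material}

\subsection{Preliminary results}

The positive constants $c$ and $C$ may change from line to line. Until the end of Section \ref{sec:proofstab} they depend only on $M$ and $q$. We write $\Vert g\Vert$ for the supremum norm on $[0,1]^{q}$.

We treat the background $\mu$ as one more term, with a constant score. When two models are compared we list the terms of both under a single index $k$, with $\chi_{k}=1$ for the first model and $\chi_{k}=-1$ for the second, and take all scores independent. Let $V_{k}$ be independent variables with Laplace transforms
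\[
\ell_{k}(z)=L_{k}(1+z)/L_{k}(1),\qquad\re z>-1.
\]
Their joint distribution is that of the scores reweighted by $e^{-S-S^{\ast}}$. We have $\operatorname{Var}(V_{k})=w_{k}$ and $m_{k}:=E(V_{k})\leq E(U_{k})$, so $\sum_{k}m_{k}\leq2M$. Put $V=\sum_{k}V_{k}$ and $\ell(z)=E(e^{-zV})=\prod_{k}\ell_{k}(z)$. Since $E(e^{-S-S^{\ast}})\geq e^{-2M}$,
\begin{equation}
E(e^{V})\leq e^{2M},\qquad E(Ve^{V})\leq2Me^{2M}. \label{eq:expmom}
\end{equation}
For $z$ near zero and a real polynomial $g$, define
\[
\psi_{k}=-\log\ell_{k},\qquad H(z)=\sum_{k}\chi_{k}g(\theta_{k})\psi_{k}(z).
\]

\begin{lemma}
\label{lem:local}Let $4\rho=\min\{1/2,e^{-M}/(2M)\}$. Suppose that $\Vert G-G^{\ast}\Vert_{\mathcal{D}}\leq\varepsilon$, that $g$ has total degree at most $j$ with $j\geq2$, and that $\Vert g\Vert\leq1$. Then $H$ is analytic with $|H|\leq2$ for $|z|<4\rho$. If $Q$ is its Taylor polynomial of degree $j-1$ at zero, then
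\[
|H^{(j)}(z)|\leq C^{j}j!\,\varepsilon\quad\text{and}\quad|H^{\prime}(z)-Q^{\prime}(z)|\leq C^{j}\varepsilon\quad\text{for }|z|\leq\rho.
\]
\end{lemma}

\noindent\emph{Proof.} For $|z|\leq1$ we have $|\ell_{k}(z)-1|\leq|z|e^{M}E(U_{k})$. So for $|z|\leq4\rho$ we get $|\ell_{k}-1|\leq1/2$ and $|\psi_{k}|\leq E(U_{k})/M$, which proves the first claim. It also shows that
\[
\Psi(z,\tau)=\sum_{k:\,\chi_{k}=1}\psi_{k}(z+\tau^{T}\theta_{k})
\]
converges uniformly, with $|\Psi|\leq1$, on the polydisc $\{|z|\leq2\rho,\ \max_i|\tau_{i}|\leq2\rho/q\}\subseteq\mathcal{D}$. There $G=G(0,0)e^{-\Psi}$ with $G(0,0)\geq e^{-M}$, and likewise for the second model. The exponential has a Lipschitz inverse on the image of the closed unit disc, so $|\Psi-\Psi^{\ast}|\leq C\varepsilon$.

For a multi-index $\gamma$ with $|\gamma|\leq j$,
\[
\partial_{\tau}^{\gamma}\partial_{z}^{j-|\gamma|}(\Psi-\Psi^{\ast})(z,0)=\sum_{k}\chi_{k}\theta_{k}^{\gamma}\psi_{k}^{(j)}(z).
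\]
By Cauchy's estimates this has modulus at most $C^{j}j!\,\varepsilon$ for $|z|\leq\rho$. Bernstein's inequality for the growth of a polynomial off an interval, applied in each variable, gives $|g|\leq C^{j}$ on the unit polydisc. Hence the absolute values of the coefficients of $g$ sum to at most $C^{j}$, and the bound for $H^{(j)}$ follows. Taylor's formula gives the last bound. \hfill$\square$

\medskip

The next lemma is where nonnegativity is used most directly. Let $\Gamma_{R}$ be the circle $z(t)=R(1-e^{it})$, $|t|\leq\pi$, which is tangent to the imaginary axis at zero.

\begin{lemma}
\label{lem:circle}Let $f(z)=E(e^{-zY})$, where $Y\geq0$, $E(e^{Y})<\infty$ and $E(Y)=m$.

(i) For every $R>0$,
\[
\frac{1}{2\pi}\int_{-\pi}^{\pi}\frac{-\log|f(z(t))|}{1-\cos t}\,dt\leq Rm.
\]

(ii) For every $R_{0}>0$ there is an $R\in[R_{0},2R_{0}]$ such that $|f|\geq e^{-C_{0}Rm}$ on all of $\Gamma_{R}$, where $C_{0}$ is an absolute constant.
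\end{lemma}

\noindent\emph{Proof.} The function $u=-\log|f|$ is superharmonic for $\re z>-1$ and nonnegative for $\re z\geq0$. By Jensen's inequality $u(x)\leq mx$ for $x>0$. So for $0<r<1$,
\[
\frac{1}{2\pi}\int_{-\pi}^{\pi}\frac{1-r^{2}}{1-2r\cos t+r^{2}}\,u(z(t))\,dt\leq u(R(1-r))\leq mR(1-r).
\]
Dividing by $1-r$ and applying Fatou's lemma as $r\rightarrow1$ gives (i).

For (ii), note that $f(1/\zeta)$ is analytic and bounded by one for $x=\re\zeta>0$. Let $\zeta_{i}$ be its zeros there and $x_{i}=\re\zeta_{i}$. We factor out their Blaschke product and represent the remaining nonnegative harmonic function as a Poisson integral (Garnett, 2007, chs.~I--II):
\[
u(1/\zeta)=\sum_{i}\frac{1}{2}\log\Big(1+\frac{4xx_{i}}{|\zeta-\zeta_{i}|^{2}}\Big)+\int_{\mathbb{R}}\frac{x\,\nu(dy)}{|\zeta-iy|^{2}}+bx,
\]
with $\nu\geq0$ and $b\geq0$. Take $\zeta=x$, multiply by $x$ and let $x\rightarrow\infty$. Since $xu(1/x)\leq m$, Fatou's lemma gives $b=0$ and $2\sum_{i}x_{i}+\nu(\mathbb{R})\leq m$. On the whole line $\re\zeta=x$,
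\[
u(1/\zeta)\leq\sum_{i}\log\Big|\frac{x+x_{i}}{x-x_{i}}\Big|+\frac{\nu(\mathbb{R})}{x}.
\]
The function $y\mapsto\int_{1}^{2}\log|(s+y)/(s-y)|\,ds$ is bounded on $(0,\infty)$ and is $O(y)$ at zero, so it is at most a constant times $y$. The right-hand side above therefore has average at most a constant times $m/x_{0}$ over $x\in[x_{0},2x_{0}]$. Take $x_{0}=1/(4R_{0})$ and choose an $x$ at which the average is not exceeded. Inversion maps the line $\re\zeta=x$ onto $\Gamma_{R}\setminus\{0\}$ with $R=1/(2x)$, and $f(0)=1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:stab}\label{sec:proofstab}}

Let $R_{0}=c_{0}\sqrt{\log(1/\varepsilon)}$ for $\mathcal{M}$ and $R_{0}=c_{0}\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for $\mathcal{M}_{b}$, where $c_{0}$ is a small constant chosen below. We must show that $W(\Pi,\Pi^{\ast})\leq C/R_{0}$. Since $W\leq2Me^{M}$, we may assume $R_{0}\geq4$. By Lemma \ref{lem:circle}(ii) we can fix $R\in[R_{0},2R_{0}]$ with
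\begin{equation}
|\ell|\geq e^{-CR}\quad\text{on }\Gamma_{R}. \label{eq:minmod}
\end{equation}

\medskip\noindent\emph{Step 1: continuation to $\Gamma_{R}$.} Let $g$, $H$ and $Q$ be as in Lemma \ref{lem:local}, with $3\leq j\leq R$. The identity
\begin{equation}
\ell(z)H^{\prime}(z)=\sum_{k}\chi_{k}g(\theta_{k})E(V_{k}e^{-zV}) \label{eq:cleared}
\end{equation}
extends $H^{\prime}$ meromorphically to $\re z>-1$. By (\ref{eq:expmom}), both $\ell$ and $\ell H^{\prime}$ are analytic and bounded by $C$ there. We claim that
\begin{equation}
|H^{\prime}-Q^{\prime}|\leq e^{-R}\quad\text{on }\Gamma_{R}. \label{eq:cont}
\end{equation}

Put $A=1+\max_{\Gamma_{R}}|Q^{\prime}|$. The maximum principle, applied inside and outside $\Gamma_{R}$, gives
\[
|Q^{\prime}(z)|\leq A\max(1,|z-R|/R)^{j}.
\]
For $\re z>-1$ this is at most $A|3+z/R|^{j}$, and $|3+z/R|\geq2$. So
\[
F(z)=\frac{\ell(z)\{H^{\prime}(z)-Q^{\prime}(z)\}}{(3+z/R)^{j}}
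\]
is analytic and bounded by $CA$ in that half-plane. By Lemma \ref{lem:local} it is bounded by $C^{j}\varepsilon$ for $|z|\leq\rho$.

The map $\omega=z/(z+2)$ takes the half-plane onto the unit disc, and $|\omega|\leq\rho/3$ implies $|z|\leq\rho$. On $\Gamma_{R}$ we have $|z|^{2}=2R\re z$, so
\[
1-|\omega|^{2}=\frac{4(1+\re z)}{(2R+4)\re z+4}\geq\frac{2}{R+2}.
\]
Hadamard's three-circles theorem in the variable $\omega$ gives $|F|\leq C^{j}A\varepsilon^{c/R}$ on $\Gamma_{R}$. Using (\ref{eq:minmod}) and $j\leq R$, we find a constant $C_{1}$ such that
\begin{equation}
|H^{\prime}-Q^{\prime}|\leq Ae^{C_{1}R}\eta\quad\text{and}\quad|H^{\prime}|\leq e^{C_{1}R}\quad\text{on }\Gamma_{R}, \label{eq:boot}
\end{equation}
with $\eta=\varepsilon^{c/R}$.

For $\mathcal{M}_{b}$ we have $V\leq2M$, so $\ell(H^{\prime}-Q^{\prime})$ is entire and bounded by $Ae^{CR}$ for $|z|\leq4R$. The three-circles theorem with radii $\rho$, $2R$ and $4R$ then gives (\ref{eq:boot}) with $\eta=\varepsilon^{c/\log R}$.

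The constants $c$ and $C_{1}$ do not depend on $c_{0}$. In either case we can thus choose $c_{0}$ so small that $\eta\leq\frac{1}{4}e^{-(2C_{1}+1)R}$. Then (\ref{eq:boot}) gives $A\leq1+e^{C_{1}R}+A/2$, so $A\leq4e^{C_{1}R}$. Substituting this in (\ref{eq:boot}) proves (\ref{eq:cont}).

\medskip\noindent\emph{Step 2: an integral formula for the weights.} Define
\[
u_{k}(t)=-\log|\ell_{k}(z(t))|\geq0,\quad a(g)=\sum_{k}\chi_{k}g(\theta_{k})m_{k},\quad b(g)=\sum_{k}\chi_{k}g(\theta_{k})w_{k}.
\]
The series for $H^{\prime}$ converges uniformly on $\Gamma_{R}$, by (\ref{eq:minmod}) and (\ref{eq:cleared}). Integrating (\ref{eq:cont}) along $\Gamma_{R}$ from zero and taking real parts,
\begin{equation}
\Big|\sum_{k}\chi_{k}g(\theta_{k})u_{k}(t)-\re Q(z(t))\Big|\leq\pi Re^{-R}. \label{eq:real}
\end{equation}
The polynomial $Q$ has real coefficients and begins with $a(g)z-b(g)z^{2}/2$. So $\re Q(z(t))$ is a cosine polynomial of degree less than $j$ that vanishes at $t=0$. Therefore
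\[
T(t)=\frac{\re Q(z(t))}{1-\cos t}
\]
is also a cosine polynomial of degree less than $j$. Expanding at zero gives $T(0)=Ra(g)+R^{2}b(g)$.

We recover $T(0)$ with a kernel that itself vanishes at zero. Let $F_{j}(t)=\sum_{|m|<j}(1-|m|/j)e^{imt}$ be the Fej\'{e}r kernel, and put
\[
K_{j}=5F_{2j}-2F_{j}-2F_{4j}.
\]
The Fourier coefficients of $K_{j}$ equal one for $|m|\leq j$, so $T(0)=(2\pi)^{-1}\int_{-\pi}^{\pi}K_{j}T$. Also $K_{j}$ is even, $K_{j}(0)=10j-2j-8j=0$, and $|K_{j}^{\prime\prime}|\leq Cj^{3}$. Together with $0\leq F_{j}(t)\leq C/(jt^{2})$, this gives
\begin{equation}
|K_{j}(t)|\leq Cj\min\{(jt)^{2},(jt)^{-2}\},\qquad|t|\leq\pi. \label{eq:kernel}
\end{equation}
In particular $|K_{j}(t)|/(1-\cos t)\leq Cj^{3}$. By (\ref{eq:real}) and homogeneity, every real polynomial $g$ of degree at most $j$ satisfies
\begin{equation}
\Big|Ra(g)+R^{2}b(g)-\sum_{k}\frac{\chi_{k}}{2\pi}\int_{-\pi}^{\pi}g(\theta_{k})K_{j}(t)\frac{u_{k}(t)}{1-\cos t}\,dt\Big|\leq C\Vert g\Vert j^{3}Re^{-R}. \label{eq:formula}
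\end{equation}

\medskip\noindent\emph{Step 3: Lipschitz functions.} Now let $g$ be $1$-Lipschitz with $\Vert g\Vert\leq1$. Jackson's theorem (DeVore and Lorentz, 1993, ch.~7), applied in each variable, gives polynomials $P_{i}$ of total degree at most $2^{i}$ with $\Vert g-P_{i}\Vert\leq C2^{-i}$. Choose $I$ with $2^{I}\leq R<2^{I+1}$. Put $g_{2}=P_{2}$ and $g_{i}=P_{i}-P_{i-1}$ for $3\leq i\leq I$. Then $\Vert g_{i}\Vert\leq C2^{-i}$, and by (\ref{eq:kernel})
\[
\sum_{i=2}^{I}|g_{i}(\theta)K_{2^{i}}(t)|\leq C\sum_{i\in\mathbb{Z}}\min\{(2^{i}t)^{2},(2^{i}t)^{-2}\}\leq C
\]
for all $\theta$ and $t$. Apply (\ref{eq:formula}) to each $g_{i}$ with $j=2^{i}$ and add. Lemma \ref{lem:circle}(i), applied to each $\ell_{k}$, gives
\[
|Ra(P_{I})+R^{2}b(P_{I})|\leq CR\sum_{k}m_{k}+CR^{3}e^{-R}\leq CR.
\]
Since $|a(P_{I})|\leq2M\Vert P_{I}\Vert\leq C$, we get $|b(P_{I})|\leq C/R$. Finally, $|b(g-P_{I})|\leq2Me^{M}\Vert g-P_{I}\Vert\leq C/R$. Hence $|b(g)|\leq C/R$, and taking the supremum over $g$ completes the proof. \hfill$\square$

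\subsection{Proof of Theorem \ref{thm:ident}}

Let $\mathcal{H}$ be the compact convex set of Section \ref{sec:Application}. For two distinct densities, the functional $h\mapsto\int h(\phi-\phi^{\ast})$ is not identically zero on $\mathcal{H}$, so its zero set is closed and nowhere dense in $\mathcal{H}$. By Baire's theorem, some $h\in\mathcal{H}$ gives different values of $\int h\phi$ to all the different densities in the two expansions. We use this $h$, with $q=1$.

The last expression in (\ref{eq:G}) is analytic for $\re z>-1/2$ and $|\tau|<1/2$, so $G=G^{\ast}$ throughout that region. Fix $s>0$ and reweight the first model by $e^{-sS}$ and the second by $e^{-sS^{\ast}}$. The scores remain independent, and the total intensities now have finite means. Both reweighted models have generating function $G(z+s,\tau)/G(s,0)$. Theorem \ref{thm:stab} with $\varepsilon\rightarrow0$ gives
\[
\sum_{k}(\log L_{k})^{\prime\prime}(1+s)\,\delta_{\theta_{k}}=\sum_{l}(\log L_{l}^{\ast})^{\prime\prime}(1+s)\,\delta_{\theta_{l}^{\ast}}.
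\]
The masses are positive for nonconstant scores, so the two sets of densities coincide. After reordering, $(\log L_{k})^{\prime\prime}=(\log L_{k}^{\ast})^{\prime\prime}$ on $(1,\infty)$, and hence on $(0,\infty)$ by analyticity. As $L_{k}(0)=L_{k}^{\ast}(0)=1$, we get $L_{k}(z)=e^{-b_{k}z}L_{k}^{\ast}(z)$ for a real $b_{k}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:minimax}}

By (\ref{eq:fit}), the event $\Vert\hat{G}-G\Vert_{\mathcal{D}}>n^{-1/4}$ has probability at most $Cn^{-1/4}$. The loss is bounded, so the upper bounds follow from Theorem \ref{thm:stab}.

For the lower bounds we construct nonnegative scores that behave as if they contained a Gaussian term.

\begin{lemma}
\label{lem:gauss}For all large integers $N$ and all $0\leq\sigma^{2}\leq1/(14\sqrt{N})$, there is a variable $Y_{\sigma}\geq0$ with density at most $Ce^{-x}$ such that
\[
\Big|E(e^{-zY_{\sigma}})-\frac{e^{-z+\sigma^{2}z^{2}/2}}{1+z}\Big|\leq C(2/3)^{N}\quad\text{for }|z-1|\leq3/2.
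\]
Here $C$ is an absolute constant.
\end{lemma}

\noindent\emph{Proof.} For $\sigma=0$ take one plus a standard exponential variable. Otherwise let $Z\sim\mathrm{N}(1,\sigma^{2})$ and $f_{1}(x)=E\{e^{-(x-Z)};0\leq Z\leq x\}$. Then $f_{1}(x)\leq Ce^{-x}$, and $f_{1}(x)\geq e^{-x}/2$ for $x\geq2$. The Laplace transform of $f_{1}$ is $E(e^{-zZ};Z\geq0)/(1+z)$.

To imitate the part with $Z<0$, put $\omega=z/(z+2)$ and expand, for $|\omega|<1$,
\[
\frac{z+2}{z+1}E\{e^{z(2-Z)};Z<0\}=\sum_{i\geq0}a_{i}\omega^{i}.
\]
The $a_{i}$s are real. On $|\omega|=1-N^{-1/2}$, both $|z|$ and $|(z+2)/(z+1)|=2/|1+\omega|$ are at most $2\sqrt{N}\leq\sigma^{-2}$. So the expectation has modulus at most
\[
e^{4\sqrt{N}}E(e^{-Z/\sigma^{2}})=e^{4\sqrt{N}-1/(2\sigma^{2})}\leq e^{-3\sqrt{N}}.
\]
Cauchy's estimate gives
\begin{equation}
|a_{i}|\leq2\sqrt{N}e^{-3\sqrt{N}}(1-N^{-1/2})^{-i}. \label{eq:coef}
\end{equation}
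Since $(1-N^{-1/2})^{-N}\leq e^{2\sqrt{N}}$ for $N\geq4$, we have $\sum_{i\leq N}|a_{i}|\rightarrow0$ uniformly in $\sigma$.

Let $\mathrm{La}_{i}$ be the Laguerre polynomials, which satisfy $|\mathrm{La}_{i}(x)|\leq e^{x/2}$ for $x\geq0$ (Szeg\H{o}, 1975, eq.~7.21.3). The function $r_{i}(x)=e^{-2x}\mathrm{La}_{i}(2x)\mathbb{I}(x\geq0)$ is bounded in modulus by $e^{-x}$ and has Laplace transform $\omega^{i}/(z+2)$. For large $N$, then,
\[
f(x)=f_{1}(x)+\sum_{i\leq N}a_{i}r_{i}(x-2)
\]
satisfies $0\leq f(x)\leq Ce^{-x}$. Its Laplace transform is
\[
\frac{E(e^{-zZ})}{1+z}-\frac{e^{-2z}}{z+2}\sum_{i>N}a_{i}\omega^{i}.
\]
This equals one at $z=0$, so $f$ is a density. For $|z-1|\leq3/2$ we have $|\omega|\leq5/9$, and (\ref{eq:coef}) bounds the second term by $C(2/3)^{N}$ when $N\geq36$. \hfill$\square$

\medskip

Choose $\phi^{0},\phi^{1}\in\mathcal{B}$ with $\theta(\phi^{0})\neq\theta(\phi^{1})$, and let $\phi^{y}=(1-y)\phi^{0}+y\phi^{1}$. Consider two models with $\mu=0$, densities $\phi^{k/3}$ and scores $bY_{\sigma_{k}}$, for $k=0,1,2,3$. Here $b\in(0,1]$ is a constant small enough that $E(S)\leq M$. With $s=1/(42\sqrt{N})$, the vector $(\sigma_{0}^{2},\ldots,\sigma_{3}^{2})$ is $(s,0,3s,0)$ in the first model and $(0,3s,0,s)$ in the second.

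In both models $X$ can be generated by drawing a pair of counts and then sampling that many points from $\phi^{0}$ and from $\phi^{1}$. The counts have generating function
\[
\prod_{k=0}^{3}E(e^{-z_{k}Y_{\sigma_{k}}}),\qquad z_{k}=b\{1-(1-k/3)\xi_{0}-(k/3)\xi_{1}\}.
\]
For $|\xi_{0}|,|\xi_{1}|\leq3/2$ we have $|z_{k}-1|\leq3/2$. Since $z_{k}$ is affine in $k$,
\[
z_{0}^{2}+3z_{2}^{2}=3z_{1}^{2}+z_{3}^{2}.
\]
By Lemma \ref{lem:gauss} the two generating functions therefore differ by at most $C(2/3)^{N}$ on this bidisc. Their coefficients of order $(i,j)$ differ by at most $C(2/3)^{N+i+j}$. So the total variation distance between the two distributions of $X$ is at most $C(2/3)^{N}$, which is $o(1/n)$ for $N=\lceil3\log n\rceil$.

On the other hand, Lemma \ref{lem:gauss} and Cauchy's estimates at $z=b$ show that the weight of $bY_{\sigma}$ is $b^{2}\{\sigma^{2}+(1+b)^{-2}\}+O\{(2/3)^{N}\}$. The weights of $\phi^{0}$ in the two models thus differ by at least $cs$. The four points $\theta(\phi^{k/3})$ are fixed and distinct, so $W(\Pi,\Pi^{\ast})\geq cs\geq c(\log n)^{-1/2}$. Le Cam's two-point method (Tsybakov, 2009, ch.~2) gives the first lower bound.

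For $\mathcal{M}_{b}$ take instead $Y_{\sigma}=1+\sigma Z_{N}$, where $Z_{N}$ has the $N$-point Gauss--Hermite distribution. Its first $2N-1$ moments are those of $\mathrm{N}(0,1)$, and $|Z_{N}|\leq2\sqrt{N}$. With $s=1/(12N)$ and $b=\min(1,M/8)$ we have $0\leq Y_{\sigma_{k}}\leq2$ and $S\leq M$. Comparing power series,
\[
|E(e^{-zY_{\sigma}})-e^{-z+\sigma^{2}z^{2}/2}|\leq C^{N}/N!\quad\text{for }|z-1|\leq3/2,\ \sigma^{2}\leq3s.
\]
The same argument now gives total variation distance at most $C^{N}/N!$ and $W(\Pi,\Pi^{\ast})\geq c/N$. Taking $N=\lceil2\log n/\log\log n\rceil$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:bounded}}

Here constants may also depend on $v$. Take two models in $\mathcal{M}_{b}$, and put $\varepsilon=\Vert G-G^{\ast}\Vert_{\mathcal{D}}$ and $r_{0}=\max(1,5M/v)$. The function $\ell$ is entire, with $\ell(0)=1$ and $|\ell(z)|\leq e^{2M|z|}$. By Jensen's formula it has at most $N$ zeros in $|z|\leq2r_{0}$, for a constant integer $N\geq1$. There is also an $r\in[r_{0},2r_{0}]$ with $|\ell|\geq c$ on $|z|=r$. Otherwise Montel's theorem would give a nonzero entire limit with a zero on every circle of radius in $[r_{0},2r_{0}]$, which is impossible.

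Let $n_{k}$ be the number of zeros of $\ell_{k}$ in $|z|<r$, so that $\sum_{k}n_{k}\leq N$. If $n_{k}=0$, then $\log\ell_{k}$ is analytic in that disc, vanishes at zero, and has real part at most $Mr$. The Borel--Carath\'{e}odory inequality bounds its second Taylor coefficient $w_{k}/2$ by $2M/r$, so $w_{k}<v$. If instead $\ell_{k}(z)=0$ for some $|z|<r$, then
\[
1=\big|E\{e^{-z(V_{k}-m_{k})}-1+z(V_{k}-m_{k})\}\big|\leq r^{2}e^{Mr}w_{k}/2.
\]
Thus $w_{k}\geq v$ implies $n_{k}\geq1$, and $n_{k}\geq1$ implies $w_{k}\geq v^{\prime}:=e^{-2Mr_{0}}/(2r_{0}^{2})$.

Let $g(\theta)$ be the product of $|\theta-\theta_{l}|^{2}/q$ over the terms $l$ of the second model with $n_{l}\geq1$. Then $0\leq g\leq1$ on the cube, and Lemma \ref{lem:local} applies with $j=2N$. The coefficients of $Q$ are bounded, because $|H|\leq2$ for $|z|<4\rho$. By (\ref{eq:cleared}), the entire function $\ell(H^{\prime}-Q^{\prime})$ is then bounded by $C$ for $|z|\leq4r_{0}$. It is bounded by $C\varepsilon$ for $|z|\leq\rho$. The three-circles theorem gives $|H^{\prime}-Q^{\prime}|\leq C\varepsilon^{c}$ on $|z|=r$. By the argument principle,
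\[
\sum_{k:\,\chi_{k}=1}n_{k}g(\theta_{k})=\sum_{k}\chi_{k}n_{k}g(\theta_{k})=-\frac{1}{2\pi i}\oint_{|z|=r}(H^{\prime}-Q^{\prime})\,dz\leq C\varepsilon^{c}.
\]
So each term of the first model with $w_{k}\geq v$ has $g(\theta_{k})\leq C\varepsilon^{c}$. For small $\varepsilon$ the product defining $g$ cannot then be empty, and some term $l$ of the second model has $w_{l}\geq v^{\prime}$ and $|\theta_{k}-\theta_{l}|\leq C\varepsilon^{c/(2N)}$. The argument is symmetric in the two models. The theorem follows because, by (\ref{eq:fit}), $\Vert\hat{G}-G\Vert_{\mathcal{D}}\leq n^{-1/4}$ except with probability $Cn^{-1/4}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:finite}}

Here constants may also depend on $p$ and $v$, and we index the two models separately again.

\medskip\noindent\emph{Upper bound.} For scores with $E(U_{k})\leq M$ and $w_{k}\geq v$, and any $\gamma_{k}\geq0$, we claim that
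\begin{equation}
\sup_{|z|\leq\rho}\Big|\sum_{k=1}^{p}\gamma_{k}\psi_{k}^{(2p)}(z)\Big|\geq c\sum_{k=1}^{p}\gamma_{k}. \label{eq:nopoly}
\end{equation}
Normalize $\sum\gamma_{k}=1$. The admissible score distributions form a weakly compact set, and under weak convergence the $\psi_{k}$s converge uniformly on $|z|\leq2\rho$. So if (\ref{eq:nopoly}) failed, its left-hand side would vanish for some admissible choice. By analyticity $\sum\gamma_{k}\psi_{k}^{\prime}$ would be a polynomial on $(-1,\infty)$. It lies in $[0,M]$ on $[0,\infty)$, so it would be constant. But its derivative at zero is $-\sum\gamma_{k}w_{k}\leq-v$, a contradiction.

Take two models in $\mathcal{M}(p,v,0)$ with $\varepsilon=\Vert G-G^{\ast}\Vert_{\mathcal{D}}$. Suppose that $g$ has degree at most $2p-1$, satisfies $\Vert g\Vert\leq C$, vanishes at all $\theta_{l}^{\ast}$ and is nonnegative at all $\theta_{k}$. The backgrounds do not contribute to $H^{(2p)}$, so Lemma \ref{lem:local} and (\ref{eq:nopoly}) give
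\begin{equation}
\max_{k}g(\theta_{k})\leq C\varepsilon. \label{eq:test}
\end{equation}

Let $\delta=\min_{l}|\theta_{1}-\theta_{l}^{\ast}|$. Choose a unit vector $e$ with $|e^{T}(\theta_{1}-x)|\geq c|\theta_{1}-x|$ for each of the other $2p-1$ points $x$ of the two models; a uniformly random $e$ has this property with positive probability if $c$ is small. Put $y=e^{T}\theta$, $y_{k}=e^{T}\theta_{k}$ and $y_{l}^{\ast}=e^{T}\theta_{l}^{\ast}$.

If some $y_{l}^{\ast}$ lies outside the open interval $(\min y_{k},\max y_{k})$, then one of $\pm(y-y_{l}^{\ast})$ is nonnegative at all $y_{k}$. Otherwise two of the $p$ values $y_{l}^{\ast}$ lie in the same one of the $p-1$ closed gaps between consecutive $y_{k}$s, and the product of their two linear factors is nonnegative at all $y_{k}$. In either case, multiplying by $(y-y_{l}^{\ast})^{2}$ for each remaining $l$ gives an admissible $g$ with $g(\theta_{1})\geq c\delta^{2p-1}$. By (\ref{eq:test}) and symmetry,
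\[
d_{H}\leq C_{2}\varepsilon^{1/(2p-1)}.
\]

Now let the first model be $\Delta$-separated, with $\Delta>0$. If $C_{2}\varepsilon^{1/(2p-1)}\geq\Delta/4$, the last bound is already at most $C\varepsilon\Delta^{-(2p-2)}$. If not, we can relabel so that $|\theta_{k}-\theta_{k}^{\ast}|<\Delta/4$ for all $k$. Take $g(\theta)=\pm\prod_{x}e^{T}(\theta-x)$ over the $2p-1$ points other than $\theta_{1}$, with the sign that makes $g(\theta_{1})\geq0$. Then (\ref{eq:test}) gives $|\theta_{1}-\theta_{1}^{\ast}|\Delta^{2p-2}\leq C\varepsilon$, and the same holds for each $k$. The upper bound follows from (\ref{eq:fit}) and Jensen's inequality.

\medskip\noindent\emph{Lower bound.} The map $(\alpha,x)\mapsto(\sum_{k}\alpha_{k}x_{k}^{i})_{i=0}^{2p-1}$ has a nonsingular Jacobian, of confluent Vandermonde form, at $\alpha_{k}=M/(2p)$ and $x_{k}=k$. So there is a smooth curve $(\alpha(s),x(s))$ starting there along which the last moment increases by $s$ and the others stay fixed. We have $x^{\prime}(0)\neq0$, since otherwise the moments of order less than $p$ would force $\alpha^{\prime}(0)=0$ as well. For $0\leq s\leq s_{0}$ with $s_{0}$ small,
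\[
M/(4p)\leq\alpha_{k}(s)\leq M/p,\qquad cs\leq\max_{k}|x_{k}(s)-k|\leq1/4.
\]

Let $0<\lambda\leq1/\{10(p+1)\}$ and $D=|\theta(\phi^{1})-\theta(\phi^{0})|$. Take $\mu=0$, Gamma scores with shapes $\alpha_{k}(s)$ and scale one, and densities $\phi^{y_{k}}$ with $y_{k}=1/2+\lambda x_{k}(s)$. The weights are $\alpha_{k}(s)/4\geq v$ and the separation is at least $\lambda D/2$. The models at $0$ and $s$ are at Hausdorff distance at least $c\lambda s$.

The count of component $k$ has generating function
\[
(2-\xi)^{-\alpha_{k}}=\exp\Big\{\alpha_{k}\sum_{m\geq1}\frac{2^{-m}}{m}(\xi^{m}-1)\Big\}.
\]
So $X$ can be generated from independent Poisson numbers of clusters having $l$ points from $\phi^{1}$ and $m-l$ points from $\phi^{0}$, with means
\[
\nu_{ml}(s)=\frac{2^{-m}}{m}\binom{m}{l}\sum_{k}\alpha_{k}(s)y_{k}^{l}(1-y_{k})^{m-l}.
\]
On $[0.5,0.6]$ the function $y^{l}(1-y)^{m-l}$ is at least $0.4^{m}$, and its derivative of order $2p-1$ has modulus at most $Cm^{2p-1}0.6^{m}$. Its Taylor polynomial of degree $2p-2$ at $1/2$ contributes a constant to $\nu_{ml}(s)$. Differentiating the contribution of the remainder with respect to $s$ gives
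\[
|\nu_{ml}(s)-\nu_{ml}(0)|\leq Cs\lambda^{2p-1}m^{2p-2}\binom{m}{l}0.3^{m}.
\]
The squared Hellinger distance between the two distributions of $X$ is therefore at most
\[
\sum_{m,l}\frac{\{\nu_{ml}(s)-\nu_{ml}(0)\}^{2}}{\nu_{ml}(0)}\leq Cs^{2}\lambda^{4p-2}\sum_{m}m^{4p}0.9^{m}\leq Cs^{2}\lambda^{4p-2}.
\]
Take $\lambda=\max\{2\Delta/D,n^{-1/(4p-2)}\}$, which is admissible for small $\Delta$ and large $n$, and $s=c_{1}n^{-1/2}\lambda^{-(2p-1)}\leq c_{1}$ with $c_{1}$ small. The two-point method gives a lower bound of order $\lambda s$, which is the stated rate. \hfill$\square$

\end{document}
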